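\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\CC}{\mathbb C}
\newcommand{\Sec}{\mathbb S}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathcal R}
\newcommand{\Cl}{\mathcal C}
\newcommand{\Z}{\mathcal Z}
\newcommand{\I}{\mathfrak I}
\newcommand{\one}{\mathbf 1}
\newcommand{\iu}{\mathrm i}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newenvironment{pf}{\par\smallskip\noindent{\em Proof:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Interface rules for Schwarz consensus:\\ a classification by Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
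In decentralized field estimation on overlapping subdomains, several nodes may store a copy of the same finite-element unknown. Any other node that needs this unknown must select or average the copies. This paper determines the rules for doing so under which the continuous-time network model is stable for all symmetric positive definite mass and stiffness matrices. A rule is fixed in advance and must cover every possible set of nodes sharing an unknown. If the rule is built from the hitting distributions of a hierarchy of Markov chains, the attainable eigenvalues fill exactly a sector of explicit angle. Otherwise they fill the complex plane. When every value is read from a single neighbor, the stable rules are the hierarchies of rings of length at most four. Among positive partitions of unity on at least four nodes, they are those obeying Luce's choice axiom. The classification is unchanged if only linear triangular elements for planar heat conduction are allowed, with arbitrary anisotropic conductivity and heat capacity. An explicit unstable example with three subdomains and scalar diffusivity is also given.
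\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ensor} networks can monitor a large physical field at moderate cost if each processing node is responsible for only one part of the domain. Battistelli, Chisci, Forti, Selleri and Pelosi \cite{source} designed such an estimator by coupling local \textit{finite element} (FE) Kalman filters through the parallel Schwarz method \cite{lions}. The subdomains overlap, so some unknowns are duplicated, and each piece of an artificial boundary is assigned to one neighbor, which supplies the values on it. Where three or more subdomains meet, there are several candidates, and \cite{source} leaves the assignment free.

As long as all copies agree, the assignment is immaterial. However, each node applies its own Kalman correction, so the copies generally differ after every measurement. Their differences then follow a dynamics which is absent from the physical model and need not be self-adjoint. This paper asks \textit{which ways of assigning the interfaces guarantee that the disagreement dies out}.

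The closest earlier work is that of Tang \cite{tang}, who studied the \textit{enhanced} matrix with duplicated unknowns. For a chain of subdomains, its eigenvalues are those of the original matrix and of the overlap blocks. The inclusion principle \cite{ikeda} uses the same splitting into original and additional modes, and general augmented systems appear in \cite{stcyr}. In a chain, though, there is no choice of neighbor to make. For multiple overlaps, guarantees are available under sign conditions. Examples are the M-matrix theory \cite{frommer} of the \textit{restricted additive Schwarz} (RAS) preconditioner \cite{cai} and the maximum principle analysis in \cite{ciaramella}. Consistent mass matrices, and stiffness matrices on general meshes, are not M-matrices. Among recent results, \cite{buchholz} proves convergence of the FE Schwarz iteration on two subdomains through a decay estimate, while \cite{krzysik} shows that RAS can fail to contract the energy norm for \textit{symmetric positive definite} (SPD) matrices. Unstable modes of overset grids for hyperbolic systems are reported in \cite{kopriva}. To the best of our knowledge, no necessary and sufficient condition on the interface assignment has been given.

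Our contribution has three parts. First, for every rule that covers all possible sets of nodes sharing an unknown, we find the exact set of eigenvalues attained over all SPD problems (Theorem~\ref{th:main}). For instance, reading from the next available node in a fixed cyclic order is always stable with four nodes, but not with five. Reading from the available node of lowest index, or averaging with fixed node weights, is stable for any number of nodes. Second, we show that each attainable eigenvalue is approximated by a planar anisotropic heat problem with linear elements (Theorem~\ref{th:fe}). Third, we show that for such elements, under Dirichlet conditions, the numerical stability test of \cite{source} always holds, while the eigenvalues studied here decide the stability of the filter at small time steps and small gains (Theorem~\ref{th:filter}).

Section II states the problem, and Section III reduces it to one whose size depends only on the network. Section IV contains the classification. Section V turns to planar elements and to the filter, Section VI works out an example, and Section VII concludes.

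\section{Problem Formulation}

Consider the FE model $M\dot x+Sx=u$ of a self-adjoint coercive parabolic equation, with one unknown for each vertex $i=1,\dots,n$. As in \cite{source}, the following is assumed.
\begin{enumerate}[\bf {A}1.]
\item The mass matrix $M$ and the stiffness matrix $S$ are real and SPD.
\end{enumerate}

Node $m\in\N=\{1,\dots,N\}$ stores a copy $x_i^m$ for each vertex $i$ in the set $\I_m$ of internal vertices of its subdomain. The nonempty set $H_i=\{m:i\in\I_m\}$ collects the \textit{holders} of vertex $i$. A node $m\notin H_i$ that needs this vertex uses a convex combination $\sum_{j\in H_i}(\Pi_i)_{mj}x_i^j$.

Accordingly, a \textit{pattern} is a pair $(H,\Pi)$, where $\emptyset\ne H\subseteq\N$ and $\Pi$ is an $N\times N$ row-stochastic matrix with
\[
\Pi_{mm}=1\quad(m\in H),\qquad \Pi_{mj}=0\quad(m\in\N,\ j\notin H).
\]
Thus $\Pi$ is a projection, $\Pi\one=\one$, and $\ker\Pi$ consists of the vectors that vanish on $H$. An \textit{interface rule} $\R$ is a set of permitted patterns. It is fixed before the geometry is known, and so has to cover every case.
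\begin{enumerate}[\bf {A}1.]
\setcounter{enumi}{1}
\item $\R$ contains at least one pattern for every nonempty $H\subseteq\N$.
\end{enumerate}
Assumptions A1 and A2 are in force throughout. Several patterns may share the same $H$. A rule is \textit{deterministic} if all its matrices have entries in $\{0,1\}$. The interface partitions of \cite{source} give patterns of this kind.

An \textit{instance} of $\R$ consists of $n$, $M$, $S$ and a pattern $(H_i,\Pi_i)\in\R$ for each vertex. For any $n\times n$ matrix $A$, define its \textit{augmentation} $\tilde A$ by
\begin{equation}\label{eq:aug}
(\tilde A\tilde x)_i^m=\sum_{k=1}^n A_{ik}\sum_{j\in H_k}(\Pi_k)_{mj}\,x_k^j,\qquad i\in\I_m .
\end{equation}
Between measurements, the consensus steps of \cite{source} integrate
\begin{equation}\label{eq:ode}
\tilde M\dot{\tilde x}+\tilde S\tilde x=\tilde u .
\end{equation}
A number $\lambda\in\CC$ is an \textit{eigenvalue} of the instance if $\det(\tilde S-\lambda\tilde M)=0$. It corresponds to a free motion $e^{-\lambda t}$. The instance is \textit{stable} if $\tilde M$ is invertible and all eigenvalues have positive real part. The rule is \textit{stable} if all its instances are.

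The aim is to find the set $\Sigma(\R)$ of all eigenvalues of all instances of $\R$. We write $\Sigma_I(\R)$ for the subset obtained with $M=I$. Further, $A[J]$ denotes a principal submatrix, and
\[
\Sec(\alpha)=\{\lambda\ne0:|\arg\lambda|<\alpha\}\quad(0<\alpha<\pi),\qquad \Sec(0)=(0,\infty).
\]

\section{Reduction to the Network}

Let $\xi_k\in\CC^N$ list the values of vertex $k$ as stored or read by the $N$ nodes. This identifies the copies of vertex $k$ with an element of $\ran\Pi_k$, and (\ref{eq:aug}) becomes
\begin{equation}\label{eq:lift}
(\tilde A\xi)_i=\Pi_i\sum_kA_{ik}\,\xi_k,\qquad \xi\in\bigoplus_k\ran\Pi_k .
\end{equation}
Formula (\ref{eq:lift}) defines an operator $\tilde A_V$ for arbitrary projections $\Pi_i$ on a finite-dimensional space $V$. The map $A\mapsto\tilde A_V$ is linear and preserves the identity.

\begin{lemma}\label{le:split}
If $V'\subseteq V$ is invariant under all $\Pi_i$, then $\det\tilde A_V=\det\tilde A_{V'}\,\det\tilde A_{V/V'}$, where the factors are formed with the restricted and the induced projections.
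\end{lemma}
\begin{pf}
These projections have ranges $V'\cap\ran\Pi_k$ and $(V'+\ran\Pi_k)/V'\cong\ran\Pi_k/(V'\cap\ran\Pi_k)$. By (\ref{eq:lift}), the subspace $\bigoplus_k(V'\cap\ran\Pi_k)$ is invariant under $\tilde A_V$. The restriction to it is $\tilde A_{V'}$, and the quotient operator is $\tilde A_{V/V'}$.
\end{pf}

For $V=\CC^N$ and $V'=\CC\one$, the first factor is $\det A$ and describes the physical model. The second factor describes the differences between copies. Its zeros, for $A=S-\lambda M$, are the \textit{disagreement eigenvalues}.

The next lemma constructs instances with a prescribed eigenvalue. For a family $\mathcal F$ of real $d\times d$ projections, $d\ge1$, let
\[
\Z=\operatorname{span}_{\mathbb R}\{\eta\xi^T:\ \xi,\eta\in\mathbb R^d,\ \Pi\xi=\xi,\ \Pi\eta=0\ \text{ for some }\Pi\in\mathcal F\}.
\]

\begin{lemma}\label{le:real}
Let $I\in\mathcal F$. Suppose that $Z_S-\lambda Z_M\in\Z+\iu\Z$ for some Hermitian positive definite $Z_S$ and $Z_M$. Then there are finitely many $\Pi_i\in\mathcal F$ and a real SPD matrix $S$ such that $\tilde S-\lambda I$ is singular.
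\end{lemma}
\begin{pf}
Write $Z_S-\lambda Z_M=\sum_i\eta_i\xi_i^*=YX^*$, where $X$ and $Y$ have columns $\xi_i\in\ran\Pi_i$ and $\eta_i\in\ker\Pi_i$. Replacing $(X,Y)$ by $(\epsilon X,Y/\epsilon)$, we may assume $XX^*\le Z_M$. Append to $X$ the columns of $(Z_M-XX^*)^{1/2}$, each with $\Pi_i=I$ and $\eta_i=0$. Now $XX^*=Z_M$, and $B=Y+\lambda X$ satisfies $BX^*=Z_S$.

Following the classical solution of Hermitian matrix equations \cite{khatri}, put
\[
G=B^*Z_S^{-1}B+\left(I-X^*Z_M^{-1}X\right).
\]
Both terms are positive semidefinite. If both annihilate $g$, then $g=X^*c$ and $0=Bg=Z_Sc$, so $g=0$. Hence $G>0$. Moreover $XG=B$, that is, $X(G-\lambda I)=Y$. By (\ref{eq:lift}), $\xi\neq0$ is an eigenvector of the augmentation of $G^T$, with eigenvalue $\lambda$.

Finally, write $G^T=G_1+\iu G_2$ with real $G_1,G_2$, and repeat the list of projections twice. The matrix $S=\left[\begin{smallmatrix}G_1&-G_2\\G_2&G_1\end{smallmatrix}\right]$ is real and SPD, and $(\xi,-\iu\xi)$ is an eigenvector of $\tilde S$ with eigenvalue $\lambda$.
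\end{pf}

For a rule on $N\ge2$ nodes, let $\Z(\R)$ be the space $\Z$ of the projections induced on $\CC^N/\CC\one\cong\one^\perp$. This family contains the identity, which comes from $H=\N$. We identify real matrices on $\one^\perp$ with $N\times N$ matrices having zero row and column sums, and use the pairing $\tr(W^TZ)$. Since $\tr(W^T\eta\xi^T)=\eta^TW\xi$, such a matrix $W$ belongs to $\Z(\R)^\perp$ exactly when
\begin{equation}\label{eq:ann}
(W\Pi)_{m,\cdot}=0\qquad\text{for all }(H,\Pi)\in\R,\ m\notin H .
\end{equation}

\begin{lemma}\label{le:ann}
For each $m$, choose a pattern of $\R$ with holder set $\N\setminus\{m\}$, and take its $m$-th row as the $m$-th row of a matrix $P$. Then $P$ is stochastic with zero diagonal, and every $W\in\Z(\R)^\perp$ has the form
\[
W=\diag(\mu)(I-P),\qquad \mu_m=W_{mm},\qquad \mu^TP=\mu^T .
\]
\end{lemma}
\begin{pf}
The first claim follows from the definition of a pattern. For the chosen pattern, (\ref{eq:ann}) reads $W_{mj}+W_{mm}P_{mj}=0$ for $j\ne m$. The identity $\mu^TP=\mu^T$ is then $\one^TW=0$.
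\end{pf}

\section{Stability Analysis}

\subsection{Clusters and their contraction}

A \textit{cluster} of $\R$ is a set $\Cl\subseteq\N$ with $|\Cl|\ge2$, together with an irreducible stochastic matrix $P$ on $\Cl$ with zero diagonal, such that
\begin{equation}\label{eq:cluster}
\Pi_{m,\cdot}=\sum_{j\in\Cl}P_{mj}\,\Pi_{j,\cdot}\qquad\text{for all }(H,\Pi)\in\R,\ m\in\Cl\setminus H .
\end{equation}
In words, a member of $\Cl$ that lacks a value behaves as if it forwarded the request inside $\Cl$ according to $P$. Taking $H=\N\setminus\{m\}$ shows that
\begin{equation}\label{eq:row}
\text{row $m$ of $P$, extended by zero, is row $m$ of every pattern with }H=\N\setminus\{m\}.
\end{equation}

Put $J=H\cap\Cl$. By (\ref{eq:cluster}), the vector $(\Pi v)|_\Cl$ equals $v$ on $J$ and is $P$-harmonic on $\Cl\setminus J$. Irreducibility leaves two cases.
\begin{itemize}
\item If $J\ne\emptyset$, then $(\Pi v)|_\Cl=\Pi_J^P(v|_\Cl)$, where $(\Pi^P_J)_{mj}$ is the probability that the chain started at $m$ first meets $J$ at $j$.
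\item If $J=\emptyset$, then $\Pi v$ is constant on $\Cl$.
\end{itemize}
Hence the space $V_\Cl$ of vectors that are constant on $\Cl$ is invariant under every pattern. The restrictions to $V_\Cl$ form a rule $\R/\Cl$ on the network in which $\Cl$ is merged into one node. This node holds a vertex whenever some member of $\Cl$ does. The contracted rule satisfies A2, and it is deterministic if $\R$ is. On the quotient $\CC^N/V_\Cl\cong\CC^\Cl/\CC\one$, a pattern acts as $\Pi_J^P$ if $J\ne\emptyset$, and as zero otherwise.

Let $\mu$ be the stationary distribution of $P$, and set $W=\diag(\mu)(I-P)$. The form $q(v)=v^*Wv$ is well defined on $\CC^\Cl/\CC\one$. Its real part
\[
\re q(v)=\tfrac12\sum_{m,j}\mu_mP_{mj}|v_m-v_j|^2
\]
is positive definite there. Therefore
\[
\theta(P)=\max_{v\notin\CC\one}|\arg q(v)|<\pi/2 .
\]
This is the angle in the usual sector condition for non-symmetric Dirichlet forms \cite{ma}. It vanishes exactly when $W$ is symmetric, that is, when $P$ is reversible.

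\begin{lemma}\label{le:contract}
If $(\Cl,P)$ is a cluster, then $\Sigma(\R)=\Sigma(\R/\Cl)\cup\Sec(2\theta(P))$. The same holds for $\Sigma_I$.
\end{lemma}
\begin{pf}
Apply Lemma~\ref{le:split} with $V'=V_\Cl$. Every instance of $\R/\Cl$ comes from an instance of $\R$, so the first factor contributes exactly $\Sigma(\R/\Cl)$, or $\Sigma_I(\R/\Cl)$ when $M=I$. Both sets contain $(0,\infty)$. It remains to study the quotient factor. Write $\theta=\theta(P)$.

\textit{Inclusion in the sector.} On the quotient, $\eta^*W\xi=0$ whenever $\xi$ is in the range and $\eta$ in the kernel of the same projection. Indeed, $W\xi$ vanishes outside $J$, while $\eta$ has a representative that vanishes on $J$.

Let $\lambda$ be a zero of the quotient factor, with null vector $\xi\ne0$. Then $\eta_i=\sum_k(S-\lambda M)_{ik}\xi_k$ lies in the kernel of the $i$-th projection, so $\sum_i\eta_i^*W\xi_i=0$. This gives
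\begin{equation}\label{eq:ratio}
\bar\lambda=\frac{\sum_{i,k}S_{ik}\,\xi_k^*W\xi_i}{\sum_{i,k}M_{ik}\,\xi_k^*W\xi_i}
=\frac{\sum_rq(u_r)}{\sum_rq(v_r)},
\end{equation}
where $u_r=\sum_i(S^{1/2})_{ri}\xi_i$ and $v_r=\sum_i(M^{1/2})_{ri}\xi_i$. The $u_r$ and the $v_r$ span the same nonzero space, namely the span of the $\xi_i$. Both sums are thus nonzero, with arguments in $[-\theta,\theta]$. It follows that $\lambda\ne0$ and $|\arg\lambda|\le2\theta$.

Suppose that $\theta>0$ and that equality holds. Let $E_\pm$ be the null spaces of the positive semidefinite Hermitian forms $\sin\theta\,\re q\mp\cos\theta\,\im q$. All $u_r$ must lie in one of these spaces, and all $v_r$ in the other. This is impossible, because $E_+\cap E_-=\{0\}$.

\textit{Attainment.} Let $\theta>0$. Apply Lemma~\ref{le:ann} to the rule $\{(J,\Pi_J^P):\emptyset\ne J\subseteq\Cl\}$ on $\Cl$. The matrix built in that lemma is $P$ itself, whose stationary vector is unique up to scale. Hence $\Z^\perp\subseteq\mathbb RW$, and $\Z+\iu\Z$ contains every $Z$ with $\tr(W^TZ)=0$.

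The values of $\tr(W^TZ)$ over Hermitian $Z>0$ form a convex cone in $\CC$. Its closure contains all numbers $\tr(W^Tvv^*)=q(\bar v)=\overline{q(v)}$, and so contains the rays of arguments $\pm\theta$. The cone therefore contains $\Sec(\theta)$. Any $\lambda\in\Sec(2\theta)$ is a ratio of two points of $\Sec(\theta)$, so $\tr(W^T(Z_S-\lambda Z_M))=0$ for suitable $Z_S,Z_M>0$. Lemma~\ref{le:real} now gives $\lambda\in\Sigma_I(\R)$, since by A2 every $\Pi_J^P$ is induced by a pattern of $\R$.
\end{pf}

\begin{lemma}\label{le:none}
If $N\ge2$ and $\R$ has no cluster, then $\Sigma_I(\R)=\CC$.
\end{lemma}
\begin{pf}
It suffices to find an SPD matrix $Z\in\Z(\R)$, because Lemma~\ref{le:real} then applies with $Z_S=Z_M=Z$ and any $\lambda$.

Suppose that there is none. By separation, some positive semidefinite $Q\ne0$ is orthogonal to all symmetric elements of $\Z(\R)$. The orthogonal complement of the space of these elements is the sum of $\Z(\R)^\perp$ and the skew-symmetric matrices. Hence $Q$ is the symmetric part of some $W\in\Z(\R)^\perp$.

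By Lemma~\ref{le:ann}, $W=\diag(\mu)(I-P)$, where $\mu_m=Q_{mm}\ge0$, $\mu\ne0$ and $\mu^TP=\mu^T$. The support of $\mu$ contains a closed communicating class $\Cl$ of $P$, and $|\Cl|\ge2$ because $P$ has zero diagonal. For $m\in\Cl$, division of (\ref{eq:ann}) by $\mu_m$ gives (\ref{eq:cluster}). Thus $\Cl$ is a cluster, a contradiction.
\end{pf}

\subsection{The classification}

Call $\R$ \textit{hierarchical} if successive contractions of clusters reduce it to a single node. Its \textit{angle} $\theta$ is the largest $\theta(P)$ met on the way, with $\theta=0$ for $N=1$. The nesting resembles the hierarchy of cycles of Freidlin and Wentzell \cite{fw}.

\begin{theorem}\label{th:main}
Let A1 and A2 hold.
\begin{enumerate}[(a)]
\item If $\R$ is hierarchical with angle $\theta$, then $\tilde M$ and $\tilde S$ are invertible in every instance, and
\[
\Sigma(\R)=\Sigma_I(\R)=\Sec(2\theta).
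\]
\item If $\R$ is not hierarchical, then $\Sigma(\R)=\Sigma_I(\R)=\CC$.
\end{enumerate}
In particular, $\R$ is stable if and only if it is hierarchical and $\theta\le\pi/4$. All its eigenvalues are real if and only if it is hierarchical with reversible chains.
\end{theorem}
\begin{pf}
For one node, $\Sigma=\Sigma_I=(0,\infty)$. Repeated use of Lemma~\ref{le:contract} gives the formula in (a). Since $0\notin\Sec(2\theta)$, the augmentation of every SPD matrix is invertible.

In case (b), contract clusters for as long as possible. The process stops at a rule with at least two nodes and no cluster. Lemmas~\ref{le:contract} and \ref{le:none} then give $\Sigma_I(\R)=\CC$.
\end{pf}

\begin{remark}
The proof shows that neither the outcome of the contraction process nor the angle depends on the order of the contractions. By (\ref{eq:row}), the candidate clusters are the closed communicating classes of a single stochastic matrix. The test therefore involves neither a mesh nor a model. Assumption A2 is needed only for necessity: the inclusion of the eigenvalues in $\Sec(2\theta)$ holds for any collection of patterns taken from a hierarchical rule.
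\end{remark}

For reversible hierarchies, the overlap also provides a decay rate.

\begin{corollary}\label{co:rate}
Let $\R$ be hierarchical with $\theta=0$, and let $O\neq\emptyset$ be the set of vertices with at least two holders. Then every disagreement eigenvalue is at least the smallest eigenvalue of $M[O]^{-1}S[O]$.
\end{corollary}
\begin{pf}
By Lemma~\ref{le:split}, a disagreement eigenvalue satisfies (\ref{eq:ratio}) at some stage of the contraction. There $\xi_i=0$ for $i\notin O$, since the induced projection vanishes when $|J|\le1$. Write the symmetric matrix $W$ as $\sum_sw_sw_s^T$ with $w_s\perp\one$, and put $z_s=(w_s^T\xi_i)_i$. The vectors $z_s$ are supported in $O$, and $\lambda=\sum_sz_s^*Sz_s/\sum_sz_s^*Mz_s$.
\end{pf}

For conforming elements, this bound is at least the first eigenvalue of the differential operator on the overlap region, with Dirichlet conditions on its artificial boundary. Neither the mesh size nor the connectivity of the network enters.

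\subsection{Single neighbors and partitions of unity}

\begin{corollary}\label{co:ring}
In a deterministic hierarchical rule with $N\ge2$, every chain is a \textit{ring}, that is, a cyclic permutation. If the longest ring has length $r$, then
\[
\Sigma(\R)=\Sec(\pi-2\pi/r).
\]
Hence a deterministic rule is stable exactly when it is a hierarchy of rings of length at most four. If $r=2$, then for every matrix $A$
\begin{equation}\label{eq:det}
\det\tilde A=\det A\ \prod_{a=1}^{N-1}\det A[O_a],
\end{equation}
where $O_a$ is the set of vertices held by both of the groups merged at step $a$.
\end{corollary}
\begin{pf}
By (\ref{eq:row}), $P$ has entries in $\{0,1\}$. Being irreducible, it is a cycle, say of length $s$. Then $W=(I-P)/s$ is normal, and its eigenvalues on $\one^\perp$ have arguments $\pi k/s-\pi/2$ for $k=1,\dots,s-1$. Thus $\theta(P)=\pi/2-\pi/s$.

For $s=2$ the quotient space is one-dimensional. The induced projection is $1$ on $O_a$ and $0$ elsewhere, so Lemma~\ref{le:split} gives (\ref{eq:det}).
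\end{pf}

Three deterministic rules illustrate the result.
\begin{itemize}
\item \textit{Read from the holder of lowest index.} The set $\{1,2\}$ is a cluster, and its contraction gives the same rule on $N-1$ nodes. Hence (\ref{eq:det}) holds with $O_a=\I_{a+1}\cap(\I_1\cup\dots\cup\I_a)$. This extends the spectral description in \cite{tang} from chains to arbitrary overlaps.
\item \textit{Read from the first holder among $m+1,m+2,\dots$ modulo $N$.} This is a single ring, and it is stable exactly when $N\le4$.
\item \textit{Read from any holder.} For $N\ge3$, (\ref{eq:row}) excludes every cluster, so $\Sigma(\R)=\CC$.
\end{itemize}

Next, call a rule a \textit{partition of unity} if, in each pattern, all nodes outside $H$ use the same weights $p(j)$, $j\in H$. Let $E$ copy a global vector to all holders. Let $D$ average the copies with these weights, using arbitrary weights of sum one when $H=\N$, so that $DE=I$. Write $\tilde A=\tilde A_D+\tilde A_F$, where $\tilde A_D$ is block diagonal with blocks $A[\I_m]$. The weighted RAS preconditioner is $B_{\rm RAS}=D\tilde S_D^{-1}E$.

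\begin{corollary}\label{co:luce}
Let $N\ge4$, and let $\R$ be a partition of unity in which every holder has positive weight. The following are equivalent.
\begin{enumerate}[(i)]
\item $\R$ is stable.
\item $B_{\rm RAS}$ is invertible in every instance.
\item There are $w_1,\dots,w_N>0$ such that $p(j)=w_j/\sum_{k\in H}w_k$ in every pattern with $H\ne\N$.
\end{enumerate}
When they hold, $\theta=0$.
\end{corollary}
\begin{pf}
From (\ref{eq:aug}), $\tilde S_F=(ES-\tilde S_DE)D$. Therefore
\[
\det(\tilde S_D^{-1}\tilde S)=\det\big(I+(\tilde S_D^{-1}ES-E)D\big)=\det\big(I+D(\tilde S_D^{-1}ES-E)\big)=\det(B_{\rm RAS}S).
\]
By Theorem~\ref{th:main}, (ii) thus means that $\R$ is hierarchical. In particular, (i) implies (ii).

Assume (ii), and take a cluster. Positivity and (\ref{eq:row}) force $\Cl=\N$. Each $H$ then has the single pattern $\Pi^P_H$, whose weights we denote by $p_H$. For $\emptyset\neq J\subseteq H\ne\N$, the strong Markov property gives $\Pi_H^P\Pi_J^P=\Pi_J^P$. A row $m\notin H$ of this identity reads
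\[
p_H(j)+p_H(H\setminus J)\,p_J(j)=p_J(j),\qquad j\in J .
\]
Taking $J=\{j,k\}$ shows that $\rho_{jk}=p_H(j)/p_H(k)$ does not depend on $H$. Every triple is a proper subset of $\N$, so $\rho_{jk}\rho_{k1}=\rho_{j1}$. This gives (iii) with $w_j=\rho_{j1}$.

Under (iii), the chain $P_{mj}=w_j/\sum_{k\ne m}w_k$, $j\ne m$, satisfies (\ref{eq:cluster}) with $\Cl=\N$. It is reversible, with $\mu_m$ proportional to $w_m\sum_{k\ne m}w_k$. Hence $\theta=0$ and (i) holds.
\end{pf}

Condition (iii) is Luce's choice rule \cite{luce}. Its representation by hitting distributions is known in the theory of discrete choice \cite{blanchet}.

\section{Planar Finite Elements and the Filter}

The matrices of Lemma~\ref{le:real} are generally dense, so one might suspect that actual FE models admit more stable rules. By a \textit{planar instance} we mean the discretization, by continuous linear triangular elements, of
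\begin{equation}\label{eq:heat}
c\,\frac{\partial x}{\partial t}=\nabla\cdot(\Lambda\nabla x)\ \text{ in }\Omega,\qquad x=0\ \text{ on }\partial\Omega .
\end{equation}
Here $\Omega$ is a polygon. The heat capacity $c>0$ and the SPD conductivity tensor $\Lambda$ are constant on each element.

\begin{theorem}\label{th:fe}
The eigenvalues of the planar instances of $\R$ are dense in $\Sigma(\R)$. Consequently, all planar instances are stable if and only if $\R$ is hierarchical with $\theta\le\pi/4$.
\end{theorem}
\begin{pf}
Let $\lambda_0\in\Sigma(\R)$. By Theorem~\ref{th:main}, it is an eigenvalue of an instance of some order $n$ with $M=I$ and stiffness matrix $S_0=F^TF$. We build a mesh that imitates this instance.

\textit{Wires and gates.} On a triangle, the gradient is a linear bijection from nodal values modulo constants to $\mathbb R^2$. Hence, for every real $\alpha$,
\[
(x_p-\alpha x_q-(1-\alpha)x_r)^2
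\]
is the energy of the triangle $pqr$ for some positive semidefinite tensor. We call this a \textit{gate} that sets $x_p$ to $\alpha x_q+(1-\alpha)x_r$. The case $\alpha=1$ copies a value along an edge, and a path of such edges is a \textit{wire}. With the boundary value $0$ as an extra input, gates compute scalar multiples and averages, and therefore any linear function.

\textit{The mesh.} In a square, place $n$ \textit{terminal} vertices, with values $y_1,\dots,y_n$. Terminal $r$ is the apex of a small triangle $T_r$ whose base lies on the left side. Draw from left to right an acyclic circuit that computes the entries of $Fy$. Use disjoint triangles as gates, and polygonal wires with finitely many simple transversal crossings. Bring each output near the right side and join it to that side by one more edge.

Remove the crossings by the linear version of the planar crossover \cite{mccoll}. Around a crossing of wires carrying $a$ and $b$, take a small quadrilateral whose diagonals lie on the wires. Three of its four triangles serve as gates. One sets the center to $h=(a+b)/2$, and the other two set the outgoing corners to $2h-b=a$ and $2h-a=b$. Complete the resulting plane graph to a triangulation of the square without adding vertices. Every interior vertex other than a terminal is now set by exactly one gate or wire edge from earlier vertices.

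\textit{The coefficients.} Let $g$ be the sum of the gate and wire energies, and let $s$ be the sum of the squared outputs. The form $s$ is the energy of the edges joining the outputs to the boundary. Let $s_1$ and $m_1$ be the stiffness and mass forms for $\Lambda=I$ and $c=1$. For $\epsilon>0$, the forms
\[
S_\epsilon=\epsilon^{-1}g+s+\epsilon s_1,\qquad M_\epsilon=|y|^2+\epsilon m_1
\]
come from admissible coefficients in (\ref{eq:heat}). The term $|y|^2$ is produced by the capacity $6/|T_r|$ on each $T_r$. Give the terminals their original patterns, and give all other interior vertices the pattern $(\N,I)$. The subdomain of node $m$ is the square without the triangles $T_r$ for which $m\notin H_r$.

\textit{The limit.} Write the non-terminal values as $Ky+w$, where $Ky$ are the values computed by the circuit. Then $g=w^TGw$ with $G>0$, because the gate and wire residuals are a unit triangular function of $w$. In the variables $(y,w)$, the matrix $S_\epsilon-\lambda M_\epsilon$ becomes
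\[
\begin{bmatrix}S_0-\lambda I+O(\epsilon)&O(1)\\O(1)&\epsilon^{-1}G+O(1)\end{bmatrix},
\]
uniformly for bounded $\lambda$. This substitution changes neither the lower right block nor its Schur complement $A_\epsilon(\lambda)$. Hence, on any fixed disc, $A_\epsilon$ is holomorphic for small $\epsilon$ and converges uniformly to $S_0-\lambda I$.

The non-terminal vertices have $\Pi_i=I$, so they can be eliminated from (\ref{eq:lift}) by the same Schur complement. Every zero of $\det\tilde A_\epsilon(\lambda)$ is therefore an eigenvalue of the planar instance. These determinants converge to the nonzero polynomial $\det(\tilde S_0-\lambda I)$. By Hurwitz's theorem, they have zeros tending to $\lambda_0$. The last assertion follows from Theorem~\ref{th:main}.
\end{pf}

We now return to the filter of \cite{source}. In a sampling interval of length $T$, it performs $L$ steps of size $\delta=T/L$ of the recursion
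\begin{equation}\label{eq:euler}
\tilde M_D\frac{\tilde x_{\ell+1}-\tilde x_\ell}{\delta}+\tilde S_D\tilde x_{\ell+1}
+\tilde M_F\frac{\tilde x_\ell-\tilde x_{\ell-1}}{\delta}+\tilde S_F\tilde x_\ell=\tilde u_{\ell+1},
\qquad\tilde x_{-1}=\tilde x_0 .
\end{equation}
It is shown in \cite{source} that this scheme is zero-stable when $\rho(\tilde M_D^{-1}\tilde M_F)<1$, where $\rho$ is the spectral radius.

Let $\Phi_L$ map $\tilde x_0$ to $\tilde x_L$ for zero input. With linear local measurements $\tilde C$, the steady-state estimation error is governed by $(I-\tilde K\tilde C)\Phi_L$. Here $\tilde K$ is the Kalman gain for the decoupled transition matrix $\big[\gamma(\tilde M_D+\delta\tilde S_D)^{-1}\tilde M_D\big]^L$ with a positive definite process covariance, and $\gamma\ge1$ is the covariance boosting factor.

\begin{theorem}\label{th:filter}
Every planar instance of every rule satisfies $\rho(\tilde M_D^{-1}\tilde M_F)<1$. If $\gamma=1$ and the measurement covariance is $\sigma^2I$, then, for any $\tilde C$,
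\[
\lim_{L\to\infty}\ \lim_{\sigma\to\infty}\ \rho\big((I-\tilde K\tilde C)\Phi_L\big)=\exp\big(-T\min\re\lambda\big),
\]
where the minimum runs over the eigenvalues of the instance.
\end{theorem}
\begin{pf}
Each element mass matrix is a positive multiple of $I+\one\one^T$. Hence $M_{ik}>0$ for adjacent vertices, and $\sum_{k\ne i}M_{ik}\le M_{ii}$, with strict inequality next to $\partial\Omega$. Suppose that $(\tilde M_D+\zeta^{-1}\tilde M_F)\tilde x=0$ with $|\zeta|\ge1$ and $\tilde x\ne0$. Consider the row of a copy of maximal modulus. Its vertex cannot be adjacent to $\partial\Omega$, and every neighboring vertex must also have a copy of maximal modulus. Following a path to the boundary gives a contradiction. This proves the first claim, and the case $\zeta=1$ shows that $\tilde M$ is invertible.

For zero input, put $z_\ell=(\tilde x_\ell-\tilde x_{\ell-1})/\delta+\tilde M^{-1}\tilde S\tilde x_\ell$. Then (\ref{eq:euler}) yields
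\[
(I+\delta\tilde M^{-1}\tilde S)\tilde x_{\ell+1}=\tilde x_\ell+\delta z_{\ell+1},\qquad
z_{\ell+1}=-\tilde M_D^{-1}\tilde M_Fz_\ell+O\big(\delta(\|\tilde x_\ell\|+\|z_\ell\|)\big).
\]
Choose a norm in which $\|\tilde M_D^{-1}\tilde M_F\|\le\beta<1$. The quantity $\|\tilde x_\ell\|+\|z_\ell\|$ grows by at most a factor $1+O(\delta)$ per step, so it is bounded for $\ell\le L$. Hence $\|z_\ell\|=O(\beta^\ell+\delta)$. The first recursion is then the backward Euler method with perturbations of total size $O(\delta)$, and $\Phi_L\to\exp(-T\tilde M^{-1}\tilde S)$.

For $\gamma=1$, the decoupled transition matrix is Schur stable. At fixed $L$, the steady-state covariance is bounded by the solution of the open-loop Lyapunov equation, which does not depend on $\sigma$. Thus $\tilde K=O(\sigma^{-2})$, and continuity of the spectral radius completes the proof.
\end{pf}

\section{A Worked Example}

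The meshes of Theorem~\ref{th:fe} have large overlaps and extreme coefficients. Neither is needed to observe instability.

Take $\Omega=(-3,3)^2$, unit heat capacity, and the unit grid, with each cell cut along its diagonal of slope $-1$. Consider the element with vertices $b=(0,0)$, $c=(1,0)$ and $(0,1)$. Split it into three at its barycenter $a=(1/3,1/3)$. Let the diffusivity be scalar, equal to $55$ on the triangle $abc$ and to $1$ elsewhere.

Three subdomains form a T-junction. Node 2 holds the interior vertices below the horizontal axis. Of the remaining interior vertices, node 3 holds those with abscissa at least $1$, and node 1 holds the others. In addition, node 2 holds $a$, $b$ and $c$. Only these three vertices are duplicated:
\[
H_a=H_b=\{1,2\},\qquad H_c=\{2,3\}.
\]
Let node 3 read $a$ from node 1 and $b$ from node 2, and let node 1 read $c$ from node 3.

Modulo constants, $\xi_a=d_a(1,0,1)$, $\xi_b=d_b(1,0,0)$ and $\xi_c=d_c(1,0,1)$, while all other $\xi_i$ vanish. By (\ref{eq:lift}), the disagreement $(d_a,d_b,d_c)$ is governed by
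\[
\Delta(A)=\begin{bmatrix}A_{aa}&A_{ab}&A_{ac}\\A_{ba}&A_{bb}&A_{bc}\\A_{ca}&0&A_{cc}\end{bmatrix}.
\]
The cotangent formula gives
\[
S[\{a,b,c\}]=\begin{bmatrix}6&-2&-2\\-2&14/3&-1/3\\-2&-1/3&14/3\end{bmatrix}
+54\begin{bmatrix}3/2&-1&-1/2\\-1&5/6&1/6\\-1/2&1/6&1/3\end{bmatrix},
\]
and therefore
\[
\det\Delta(S)=\det\begin{bmatrix}87&-56&-29\\-56&149/3&26/3\\-29&0&68/3\end{bmatrix}=-835 .
\]
The matrix $\Delta(M)$ is strictly diagonally dominant with positive diagonal, so $\det\Delta(M)>0$. It follows that $\det(\Delta(S)-\lambda\Delta(M))\to+\infty$ as $\lambda\to-\infty$, and this polynomial has a negative root.

The temperature therefore decays while a mode of disagreement grows exponentially. By Theorem~\ref{th:filter}, the zero-stability test is passed. Yet the steady-state filter with $\gamma=1$ is unstable for every sufficiently large $L$ once $\sigma$ is large enough, even if every vertex carries a sensor.

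One change removes the instability. If node 3 reads $b$ from node 1, then $\xi_b=d_b(1,0,1)$ and $\Delta(A)$ becomes $A[\{a,b,c\}]$. All eigenvalues are then real and positive.

\section{Conclusions}

The choice of the neighbor that supplies an interface value can decide the stability of Schwarz consensus. Among rules covering all holder sets, those that are stable for every SPD model are exactly the hierarchies of Markov chains of angle at most $\pi/4$. The same is true for planar anisotropic heat conduction with linear elements. A fixed priority order, or averaging with fixed node weights, meets the condition without any knowledge of the model.

The classification concerns the continuous-time model, and it determines the behavior of the filter at small steps and small gains. It does not settle stability for arbitrary steps, gains or boosting factors. Those cases, and the larger classes of rules that may be admissible under bounds on the contrast and the mesh quality, are left for future work.

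\end{document}
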